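# Copula-Based Estimating Equations on the Whole Covariate Space and Under Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copulas turn regression problems into weighted estimating equations. Nagler and Vatter (2022) established weak convergence and bootstrap validity for their solutions when the data are independent and the covariate value is fixed. We extend their theorem to absolutely regular time series and to convergence as a process in the covariate, under a weaker linearity condition on the weights. For rank-based weights we obtain a Gaussian limit on the entire covariate space, after weighting by a power $a$ of the covariate density on the logit scale. This covers the Gaussian, Student, Clayton, Gumbel and Frank copulas and every simplified vine built from them. If the identifying functions have $q$ moments and the mixing coefficients are $O(k^{-b})$, with $1/b+2/q<1$, the result holds for $a>(1/2+1/q)(1+1/b)$. This threshold cannot be lowered. A block bootstrap gives asymptotically exact confidence bands over all covariate values at once.

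*Keywords:* regression, quantile, vine copula, mixing, U-process, bootstrap

## 1. Introduction

A copula model for a response and its covariates determines every feature of the conditional distribution. This has been used for mean regression (Noh et al., 2013) and quantile regression (Noh et al., 2015; Rémillard et al., 2017). Nagler and Vatter (2022), NV below, placed such methods in one framework. They reweight the observed responses by a ratio of estimated copula densities and solve a weighted estimating equation. Their main theorem gives a Gaussian limit for the solution, and a companion theorem validates a multiplier bootstrap.

Suppose a risk manager uses this method to report loss quantiles under economic scenarios. Her data form a time series, whereas the theorem assumes independence. She picks scenarios after seeing the data, often extreme ones, whereas the theorem concerns one covariate value fixed in advance. Her copula is probably not smooth at the boundary of the unit cube, whereas NV verify their conditions for rank-based weights only under smoothness up to the boundary.

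We remove all three restrictions. We first prove a general theorem for mixing data that is uniform in the covariate. We then show that the rank-based estimator $\hat Q_x$ of the conditional law $Q_x$ satisfies

$$\sqrt n\,\pi(x)^a(\hat Q_xg-Q_xg)\leadsto\mathbb G(x,g)$$

uniformly over all covariate values $x$ and a class of functions $g$. Here $\pi$ is the covariate density on the logit scale. We determine the critical exponent $a$, which equals $1/2$ for independent data and bounded $g$.

Section 2 describes the estimator and the bootstrap. Section 3 introduces a class of copula models that is closed under vine constructions. Section 4 states the results, and Section 5 relates them to earlier work. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2. Copula-based estimating equations

### 2.1 The estimator

Let $Z_i=(Y_i,X_i)$, $i\in\mathbb Z$, be strictly stationary in $\mathbb R^d\times\mathbb R^p$ with marginal law $P$. Write $\mathbb P_n$ for the empirical measure of $Z_1,\dots,Z_n$, and $Pf=\int f\,dP$. Let $P_Y$ be the law of $Y$ and $Q_x$ its conditional law given $X=x$, for $x$ in a set $\mathcal X$.

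The target $\theta^*(x)\in\Theta\subseteq\ell^\infty(T)$ solves $Q_xg_\theta=0$, where $g_\theta=(g_{\theta,t})_{t\in T}$ is a family of identifying functions. These may depend on $x$. Let $w_x^*$ be any positive multiple of $dQ_x/dP_Y$, and let $\hat w_x$ estimate it. Put

$$\Psi_x(\theta)=P(g_\theta w_x^*),\qquad\hat\Psi_x(\theta)=\mathbb P_n(g_\theta\hat w_x).$$

Then $\theta^*(x)$ is a root of $\Psi_x$. The estimator $\hat\theta(x)$ of NV is a root of $\hat\Psi_x$.

### 2.2 A block multiplier bootstrap

Let $\xi_1,\dots,\xi_n$ be positive multipliers, independent of the data and constant on consecutive blocks of length $l_n$, as in the blocking scheme of Carlstein (1986). Across blocks they are iid from a fixed law with mean and variance one. Set $\tilde{\mathbb P}_n=\sum_i\xi_i\delta_{Z_i}/\sum_i\xi_i$. A tilde marks a quantity computed from $\tilde{\mathbb P}_n$ in place of $\mathbb P_n$. For $l_n=1$ this is the bootstrap of NV, up to normalization.

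## 3. Examples

### 3.1 Tempered copula models

Let $\Lambda(u)=1/(1+e^{-u})$ and $\lambda=\Lambda(1-\Lambda)$. Let the parameter $\eta$ range over a small ball around the true value $\eta^*$. Call a smooth function of $(u,\eta)$ *tempered* if it and each of its partial derivatives are bounded by polynomials in $|u|$, uniformly in $\eta$. These are the slowly increasing functions of distribution theory.

A model of copula densities is *tempered* if $\log c\{\Lambda(u_1),\dots,\Lambda(u_k);\eta\}$ is tempered.

**Proposition 1.** *The following models are tempered: Gaussian and Student copulas with nonsingular correlation matrix, Clayton copulas with positive parameter, bivariate Gumbel copulas with parameter above one, and bivariate Frank copulas. Margins, rotations and finite mixtures of tempered models are tempered. So is every simplified vine with tempered pair-copulas.*

For comparison, assumption (A11) of NV requires two continuous derivatives on the closed unit cube in the response coordinates. The Gaussian copula with correlation $\varrho$ has $c(s,1/2)=s^{\varrho^2/(1-\varrho^2)+o(1)}$ as $s\to0$. For $0<\varrho^2<1/2$ this is not even differentiable at zero.

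### 3.2 Rank-based weights

Suppose all margins are continuous, and take $\mathcal X=\{x:0<F_{X_k}(x_k)<1\text{ for all }k\}$. Estimate each margin by $\hat F=\max(n\mathbb F_n,1)/(n+1)$, where $\mathbb F_n$ is its empirical distribution function. With $\hat F_Y,\hat F_X$ the vectors of estimated margins, define

$$\hat w_x(y)\propto\frac{c_{Y,X}\{\hat F_Y(y),\hat F_X(x);\hat\eta\}}{c_Y\{\hat F_Y(y);\hat\eta\}},\qquad\hat Q_xg=\frac{\mathbb P_n(g\hat w_x)}{\mathbb P_n\hat w_x}.$$

This is the semiparametric estimator of NV, with the margins kept away from 0 and 1. Its accuracy at $x$ will be governed by

$$\pi(x)=c_X\{F_X(x);\eta^*\}\prod_{k=1}^pF_{X_k}(x_k)\{1-F_{X_k}(x_k)\},$$

the density of the covariates after transformation to logistic margins. Write $\hat\pi$ for its plug-in estimator.

## 4. Asymptotic theory

### 4.1 Setup and notation

Let $\beta_k$ be the absolute regularity coefficient between $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$. Let $Z,Z'$ be independent with law $P$. The norm of $\ell^\infty(T)$ is $\|\cdot\|$, and that of $L_r(P)$ is $\|\cdot\|_r$.

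Following NV, we approximate $\hat w_x(y)$ by a linear statistic $n^{-1}\sum_iw_{n,x}(y,Z_i)$. The rate of convergence is $\epsilon_n=r_n/\sqrt n\to0$, where $r_n\ge1$ diverges for nonparametric weights.

Let $\mathcal S$ be an index set, each $s\in\mathcal S$ specifying a point $x_s$ and a function $g_s$. Define

$$\hat\Psi(s)=\mathbb P_n(g_s\hat w_{x_s}),\qquad k_{n,s}(z,z')=g_s(y)w_{n,x_s}(y,z'),$$

$$\Psi_n(s)=Ek_{n,s}(Z,Z'),\qquad h_{n,s}(z)=r_n^{-1}E\{k_{n,s}(z,Z')+k_{n,s}(Z',z)\}.$$

Throughout, $\tilde{\mathbb G}$ is an independent copy of $\mathbb G$. Each bootstrap limit holds jointly for any fixed number of replicates. This is equivalent to conditional weak convergence in probability (Bücher and Kojadinovic, 2019).

### 4.2 Main results

The first result linearizes the estimating function.

**Theorem 1 (Linearization).** *Under (B1)–(B4), uniformly in $s\in\mathcal S$,*

$$\hat\Psi(s)=\Psi_n(s)+r_n(\mathbb P_n-P)h_{n,s}+o_P(\epsilon_n),$$

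*and $\epsilon_n^{-1}(\hat\Psi-\Psi_n)$ is bounded in probability and asymptotically equicontinuous. The same holds with $\tilde\Psi,\tilde{\mathbb P}_n$ in place of $\hat\Psi,\mathbb P_n$. Under (B5) as well,*

$$\epsilon_n^{-1}(\hat\Psi-\Psi_n,\ \tilde\Psi-\hat\Psi)\leadsto(\mathbb G,\tilde{\mathbb G})\quad\text{in }\ell^\infty(\mathcal S_0)^2,$$

*where $\mathbb G$ is a tight centered Gaussian process with the covariance in (B5).*

Now take $\mathcal S=\mathcal X\times\Theta\times T$ and $\mathcal S_0=\{(x,\theta^*(x),t)\}$, and write $\Psi_{n,x}(\theta)=\Psi_n(x,\theta,\cdot)$. Let $V_x$ be the derivative of $\Psi_x$ at $\theta^*(x)$. The bias is $B_n(x)=-V_x^{-1}\Psi_{n,x}\{\theta^*(x)\}$.

**Theorem 2 (Weak convergence and validity of the bootstrap).** *Assume (B1)–(B7). Suppose $\sup_x\|\hat\Psi_x\{\hat\theta(x)\}\|=o_P(\epsilon_n)$, and likewise for $\tilde\theta$. Then $\hat\theta$ is uniformly consistent, and*

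$$r_n^{-1}\sqrt n\,(\hat\theta-\theta^*-B_n,\ \tilde\theta-\hat\theta)\leadsto-(V^{-1}\mathbb G,\ V^{-1}\tilde{\mathbb G})\quad\text{in }\ell^\infty(\mathcal X\times T)^2.$$

For independent data and a single $x$, the assumptions of NV imply ours, with one exception: we require $B_n=O(\epsilon_n)$. Their statement needs this condition too.

*Remark 1.* Let $Y$ be uniform on $[0,1]$ and independent of $X$. Take $g_\theta(y)=y-\theta$ and $\hat w(y)=w_n(y,z')=1+\delta_ny$, with $\delta_n=n^{-1/8}$. Conditions (A1)–(A8) of NV hold with $r_n=1$ and $B_n=\delta_n/12$. But $\hat\theta-\theta^*=\delta_n/(12+6\delta_n)+O_P(n^{-1/2})$, so $\sqrt n(\hat\theta-\theta^*-B_n)$ diverges.

### 4.3 Examples continued

For the weights of Section 3.2, the abstract conditions on the weights can be verified on the whole covariate space. Let $\mathcal G$ be a Euclidean class with envelope $G\in L_q$, and let $\beta_k=O(k^{-b})$. The value $b=\infty$ stands for independent data. Define

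$$a^*=\Big(\frac12+\frac1q\Big)\Big(1+\frac1b\Big).$$

**Theorem 3 (The whole covariate space).** *Under (C1)–(C3), for every $a>a^*$,*

$$\sqrt n\,\pi(x)^a\big(\hat Q_xg-Q_xg,\ \tilde Q_xg-\hat Q_xg\big)\leadsto(\mathbb G,\tilde{\mathbb G})\quad\text{in }\ell^\infty(\mathcal X\times\mathcal G)^2.$$

*The limit $\mathbb G$ is tight, centered and Gaussian. Its covariance is $\sum_{j\in\mathbb Z}\operatorname{cov}\{h_{x,g}(Z_0),h_{x',g'}(Z_j)\}$, with $h_{x,g}$ given in (11).*

This directly covers conditional means and multivariate conditional distribution functions. On sets where the $F_{X_k}(x_k)$ stay away from 0 and 1, the weight $\pi^a$ is bounded below and can be removed. Nonlinear parameters are covered next.

**Corollary 1 (Estimating equations).** *Assume (C1)–(C4) and $a>a^*$. Suppose $\sup_x\pi(x)^a\|\hat Q_xg_{\hat\theta(x)}\|=o_P(n^{-1/2})$, and likewise for $\tilde\theta$. Then*

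$$\sqrt n\,\pi^a(\hat\theta-\theta^*,\ \tilde\theta-\hat\theta)\leadsto-(V^{-1}\mathbb G,\ V^{-1}\tilde{\mathbb G})\quad\text{in }\ell^\infty(\mathcal X\times T)^2.$$

*Here $V_x$ is the derivative of $\theta\mapsto Q_xg_\theta$ at $\theta^*(x)$, and $\mathbb G$ is evaluated at $(x,g_{\theta^*(x),t})$. Without (C4)(ii), the conclusion holds on $\{\pi\ge\delta\}\times T$ for every $\delta>0$.*

*Example 1 (Quantile regression).* Let $d=1$, let $F(\cdot\mid x)$ be the distribution function of $Q_x$, and let $\hat q_t(x)$ be the $t$-quantile of $\hat Q_x$. For $a>(1+1/b)/2$, the process

$$\sqrt n\,\pi(x)^a\big[F\{\hat q_t(x)\mid x\}-t\big]$$

converges weakly over all $x\in\mathcal X$ and all $t\in(0,1)$. No marginal densities are needed. The conditions are checked in Appendix B.5.

**Corollary 2 (Confidence bands).** *In Theorem 3, suppose $G$ is bounded and $\mathbb G\not\equiv0$. For $0<\alpha<1$, let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\sup_{x,g}\sqrt n\,\hat\pi(x)^a|\tilde Q_xg-\hat Q_xg|$. Then*

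$$\Pr\big\{|\hat Q_xg-Q_xg|\le\hat c\,n^{-1/2}\hat\pi(x)^{-a}\text{ for all }x\in\mathcal X,\ g\in\mathcal G\big\}\to1-\alpha.$$

Our last result shows that $a^*$ is the critical exponent. For bounded classes, no other estimator can lower it.

**Theorem 4 (Sharpness).** *For each $b\in(1,\infty]$ there is a stationary sequence with $d=p=1$, $\beta_k=O(k^{-b})$ and a known tempered copula, for which the following hold.*

*(i) For every $q\in(2,\infty]$ and $0<a<a^*$, there is a Euclidean class with envelope in $L_q$ such that $\sup_{x,g}\sqrt n\,\pi(x)^a|\hat Q_xg-Q_xg|$ is not bounded in probability.*

*(ii) Let the covariate be transformed to have an unknown continuous margin $F_X$. For every $a>0$ there is $c>0$ such that, for large $n$, every estimator $\check F$ satisfies*

$$\sup_{F_X}\Pr\Big\{\sup_{x,y}\pi(x)^a|\check F(y\mid x)-F(y\mid x)|\ge c\,n^{-a/(1+1/b)}\Big\}\ge\frac13.$$

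*In particular, the rate $n^{-1/2}$ is unattainable for $a<(1+1/b)/2$.*

## 5. Discussion

The closest work is NV, who suggest an extension to stationary sequences without carrying it out. Noh et al. (2015) allow mixing in semiparametric quantile regression at a fixed covariate value. Rémillard et al. (2017) obtain a process limit in the quantile level. Nagler et al. (2022) study parameter estimates, predictions and a bootstrap in stationary vine models. More recently, Dette and Dörr (2026) treat an integrated functional of the copula regression estimator for independent data, and Schärer and Trutschnig (2026) prove consistency of checkerboard estimators of conditional distributions.

To our knowledge, the following points are new:

- The general theory of NV holds for mixing data and jointly in the covariate. The weights need to be linear only on average, rather than at every observation.
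- The rank-based estimator has a Gaussian limit and a valid bootstrap on the entire covariate space, with a sharp exponent.
- A single condition, checked on the pair-copulas, gives the required regularity of the density of a whole vine.

Several ideas are borrowed. The reduction to a U-process is that of NV. Blocking for empirical and U-processes over fixed classes appears in Arcones and Yu (1994). The measure $\mu$ of Appendix A follows Viennet (1997) and Rio (1998). Palm and Nagler (2025) prove results akin to our Lemma 2 under bracketing conditions. Treating extreme ranks separately is classical (Ruymgaart et al., 1972). Weighted limits under mixing are known for the univariate empirical process (Shao and Yu, 1996) and the empirical copula process (Berghaus et al., 2017).

Some limitations remain. Theorem 3 assumes continuous margins and a correctly specified copula, and the case $a=a^*$ is left open. For kernel weights with shrinking bandwidth, equicontinuity over a fixed open set of covariates generally fails, so Theorem 2 gives no bands over such a set.

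## Appendix A. Assumptions

A class $\mathcal F$ is *Euclidean* with envelope $F$ if there is $C$ with the following property. For every measure $\nu$ with $0<\nu F^2<\infty$ and every $\delta\in(0,1]$, the class can be covered by $C\delta^{-C}$ balls of radius $\delta(\nu F^2)^{1/2}$ in $L_2(\nu)$. The constant may not depend on $n$. Classes are assumed pointwise measurable, and outer probability is used where necessary.

Let $\mu_j$ be the sum of the two marginals of the variation measure $|P_{(Z_0,Z_j)}-P\otimes P|$. Put $\mu=P+\sum_{j\ge1}\mu_j$ and $\|f\|_\mu^2=\mu f^2$. For independent data, $\mu=P$.

### A.1 Assumptions for the main results

**(B1)** There are multiples $m_n$ of $l_n$ with $n\beta_{m_n}(\log n)/m_n\to0$. Put $M_n=m_n(1+\log m_n)^2$.

**(B2)** With $\bar w_x(y)=\mathbb P_nw_{n,x}(y,\cdot)$, we have $\sup_s\mathbb P_n(|g_s|\,|\hat w_{x_s}-\bar w_{x_s}|)=o_P(\epsilon_n)$. For the bootstrap statements, the same holds with $\tilde{\mathbb P}_n$ and $\tilde w$.

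**(B3)** The class $\{k_{n,s}\}$ is Euclidean with envelope $K_n$, and $m_n\Delta_n=o(r_n\sqrt n)$, where

$$\Delta_n=\{EK_n(Z,Z')^2\}^{1/2}+\sup_{j\in\mathbb Z}EK_n(Z_0,Z_j).$$

**(B4)** The class $\{h_{n,s}\}$ is Euclidean with envelope $H_n$. With $\bar H_n=(1+\xi_1)\{1+H_n(Z_1)\}$:

- (i) $\mu H_n^2=O(1)$;
- (ii) $M_nE[\bar H_n^2\,1\{M_n\bar H_n>\delta\sqrt n\}]\to0$ for every $\delta>0$;
- (iii) $\sum_{j\ge1}\min(1,j/l_n)\,\mu_jH_n^2\to0$;
- (iv) for some totally bounded semimetric $d_{\mathcal S}$ and every $\delta_n\to0$, $\sup_{d_{\mathcal S}(s,s')\le\delta_n}\|h_{n,s}-h_{n,s'}\|_\mu\to0$.

**(B5)** The limit of $\sum_{j\in\mathbb Z}\operatorname{cov}\{h_{n,s}(Z_0),h_{n,s'}(Z_j)\}$ exists for all $s,s'$ in a set $\mathcal S_0\subseteq\mathcal S$.

**(B6)** The following hold uniformly in $x$, with $\theta^*=\theta^*(x)$:

- (i) for each $\delta>0$, $\|\Psi_x(\theta)\|$ is bounded away from zero on $\|\theta-\theta^*\|\ge\delta$;
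- (ii) $\|\Psi_x(\theta)-V_x(\theta-\theta^*)\|=o(\|\theta-\theta^*\|)$ as $\theta\to\theta^*$, for invertible linear maps with $\sup_x\|V_x^{-1}\|<\infty$;
- (iii) $\sup_td_{\mathcal S}\{(x,\theta,t),(x,\theta^*,t)\}\to0$ as $\theta\to\theta^*$.

**(B7)** The following hold uniformly in $x$:

- (i) $\sup_\theta\|\Psi_{n,x}(\theta)-\Psi_x(\theta)\|\to0$;
- (ii) $\|\Psi_{n,x}(\theta)-\Psi_x(\theta)-\Psi_{n,x}(\theta^*)\|=o(\epsilon_n+\|\theta-\theta^*\|)$, uniformly on shrinking neighborhoods of $\theta^*$;
- (iii) $\|B_n(x)\|=O(\epsilon_n)$.

To compare with NV, take independent data, one point $x$, and $m_n=l_n=1$. Then (B1) and (B4)(iii) hold automatically. Their (A3), (A5)(i) and (A9) imply (B2). Their (A2) and (A5) give (B3) with $K_n=G|w_n|$. Their (A2), (A6) and compactness of $\Theta\times T$ give (B4), the multiplier in (ii) being handled by dominated convergence. Condition (B5) is implicit in their statement. Finally, (A1) and (A8) give (B6), while (A4) and (A7) give (B7)(i)–(ii).

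### A.2 Assumptions for rank-based weights

**(C1)** The margins are continuous, and the copula density of $Z$ is the member $c(\cdot;\eta^*)$ of a tempered model.

**(C2)** The class $\mathcal G$ is Euclidean with envelope $G\in L_q$, $\beta_k=O(k^{-b})$, and $1/b+2/q<1$. The multipliers have all moments. Either $l_n\to\infty$ with $l_n=O(n^{1/(b+1)})$, or the data are independent and $l_n=1$.

**(C3)** We have $\hat\eta-\eta^*=\mathbb P_n\gamma+o_P(n^{-1/2})$ and $\tilde\eta-\eta^*=\tilde{\mathbb P}_n\gamma+o_P(n^{-1/2})$. Here $P\gamma=0$ and $\gamma\in L_{q'}$ for some $q'$ with $1/b+2/q'<1$.

**(C4)** All $g_{\theta,t}$ belong to $\mathcal G$, and:

- (i) uniformly on each set $\{\pi\ge\delta\}$, the maps $\theta\mapsto Q_xg_\theta$ satisfy (B6)(i)–(ii), and $\sup_tP|g_{\theta,t}-g_{\theta^*(x),t}|\to0$ as $\theta\to\theta^*(x)$;
- (ii) $\|V_x^{-1}\|\le C$ and $\|\theta-\theta^*(x)\|\le C\|Q_xg_\theta\|$ for all $x$ and $\theta$.

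Condition (C3) is the analogue of (A10)(i) in NV. The next result verifies it for consistent pseudo-likelihood estimators (Genest et al., 1995) and stepwise vine estimators with nonsingular Jacobian. Write $\zeta=\zeta(z)$ for the vector of logits of the $d+p$ marginal distribution functions at $z$, and $\hat\zeta$ for its estimate.

**Proposition 2.** *Assume (C1) and (C2). Let $\psi(\zeta;\eta)$ be tempered, with $P\psi=0$ and $P\nabla_\eta\psi$ invertible at $\eta^*$. Then consistent roots of $\mathbb P_n\psi(\hat\zeta;\eta)=0$ and of its bootstrap version satisfy (C3).*

## Appendix B. Proofs

The letter $C$ denotes constants that may change from line to line.

### B.1 Tools

*Euclidean classes.* VC-subgraph classes are Euclidean. The property is preserved by sums, products, subclasses and enlarging the envelope (Nolan and Pollard, 1987; van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). It is also preserved by integration against signed kernels $\nu_\omega$, with new envelope $|\nu_\omega|F$. Indeed,

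$$\{\nu_\omega(f-f')\}^2\le|\nu_\omega|F\cdot|\nu_\omega|\{(f-f')^2/F\}.$$

Integrating the right side over $\omega$ defines a measure under which $F$ has the same $L_2$-norm as the new envelope.

*Variances.* By definition, $|\operatorname{cov}\{f(Z_0),f(Z_j)\}|\le\mu_jf^2/2$. Also $\mu_j\le4P$, and $\mu_j$ has mass at most $4\beta_j$. Hence, for $r>2$,

$$\operatorname{var}\Big\{\sum_ic_if(Z_i)\Big\}\le\|f\|_\mu^2\sum_ic_i^2,\qquad\mu_jf^2\le4\beta_j^{1-2/r}\|f\|_r^2.\tag{1}$$

*Coupling.* Since $\bar H_n\ge1$, condition (B4)(ii) forces $M_n=o(\sqrt n)$. Write $m=m_n$, and cut $\{1,\dots,n\}$ into $N=\lceil n/m\rceil$ consecutive blocks $I_j$ of length $m$, the last possibly shorter. Consider any family of blocks without two neighbors. By the lemma of Berbee (1979), it can be replaced by independent blocks with the same individual laws. These agree with the originals outside an event of probability at most $N\beta_m$. The same applies to longer stretches separated by a block. Multipliers in different blocks are already independent.

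*A maximal inequality.* Consider $N$ iid variables $\omega_j$ and a Euclidean class with envelope $F\le c$. Suppose $NEF^2\le\Sigma^2$ and $\sup_fNEf^2\le\sigma^2\le\Sigma^2$. Corollary 5.1 of Chernozhukov et al. (2014) gives

$$E\sup_f\Big|\sum_j\{f(\omega_j)-Ef\}\Big|\le C\big\{\sigma\sqrt{\log(e\Sigma/\sigma)}+c\log(e\Sigma/\sigma)\big\}.\tag{2}$$

### B.2 Proofs of Theorems 1 and 2

In the next two lemmas, the $\xi_i$ are either the multipliers or all equal to one. Let $k_s^\circ(z,z')=\{(\delta_z-P)\otimes(\delta_{z'}-P)\}k_{n,s}$ be the degenerate part of the kernel.

**Lemma 1.** *Under (B1) and (B3), with $m\le n$,*

$$\sup_s\Big|\sum_{i,i'\le n}\xi_i\xi_{i'}k_s^\circ(Z_i,Z_{i'})\Big|=O_P(nm\Delta_n).$$

*Proof.* The class $\{k_s^\circ\}$ is Euclidean with envelope $K^\circ=\{(\delta_z+P)\otimes(\delta_{z'}+P)\}K_n$. Its $L_2(P\otimes P)$-norm and all expectations $EK^\circ(Z_i,Z_{i'})$ are at most $4\Delta_n$. At most $3nm$ pairs $(i,i')$ lie in equal or neighboring blocks. They contribute $O_P(nm\Delta_n)$.

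It remains to treat pairs of blocks $(j,j')$ with $|j-j'|\ge2$. Toss fair coins $e_0,\dots,e_N$, and select block $j$ if $(e_{j-1},e_j)=(0,1)$. No two neighbors are selected, and each such pair is selected with probability $1/16$. So, for any set of such pairs, some selection captures at least a sixteenth of them.

Repeating this argument partitions the pairs into $O(\log n)$ sets $\Pi_k$ with $|\Pi_k|\le(15/16)^{k-1}N^2$. The blocks occurring in any one $\Pi_k$ include no neighbors. Couple them separately for each $k$. By (B1), all couplings succeed with probability tending to one.

Fix $k$ and work with the independent blocks. For $(j,j')\in\Pi_k$, let $k_{s,jj'}$ be the sum of the terms with $i\in I_j$ and $i'\in I_{j'}$. Let $K_{jj'}$ be the corresponding sum of envelopes. The kernel $k_{s,jj'}$ has mean zero in each of its two blocks.

By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the second block may be taken from an independent copy of the sequence. By symmetrization in each argument, we may then insert independent signs $\varepsilon_j\varepsilon'_{j'}$. Both steps cost only a constant factor in the expected supremum.

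Given the blocks, we now have a Rademacher chaos. Its increments are subexponential for the $\ell_2(\Pi_k)$-distance, and its coefficient arrays form a Euclidean class with envelope $(K_{jj'})$. Chaining (de la Peña and Giné, 1999, Corollary 5.1.8) bounds the expected supremum by

$$C\Big(\sum_{\Pi_k}EK_{jj'}^2\Big)^{1/2}\le C|\Pi_k|^{1/2}m^2\Delta_n.$$

The sum over $k$ is at most $CNm^2\Delta_n\le Cnm\Delta_n$. ∎

**Lemma 2.** *Assume (B1). Let $\mathcal H_n$ be Euclidean with an envelope satisfying (B4)(i)–(iii), and put $\mathbb G_n^\xi h=n^{-1/2}\sum_i\xi_i\{h(Z_i)-Ph\}$.*

*(a) We have $\sup_h|\mathbb G_n^\xi h|=O_P(1)$. For every $\delta_n\to0$, $\sup_{\|h-h'\|_\mu\le\delta_n}|\mathbb G_n^\xi(h-h')|=o_P(1)$.*

*(b) Wherever the limits in (B5) exist, the finite-dimensional distributions of $\mathbb G_n^1$ and of finitely many replicates of $\mathbb G_n^\xi-\mathbb G_n^1$ converge jointly to those of independent copies of $\mathbb G$.*

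*Proof.* Write $\mathbb G_n^\xi h=\sum_jW_j(h)$, a sum over blocks. The $j$th term has envelope $F_j=n^{-1/2}\sum_{i\in I_j}\xi_i\{H_n(Z_i)+PH_n\}$. An incomplete last block is negligible, because $m=o(\sqrt n)$.

Let $L=1+\log m$. Use $x^21\{x>2c\}\le4(x-c)_+^2$ and apply Jensen's inequality to the average defining $F_1$. For every $\delta>0$, this gives

$$NL^2E[F_1^2\,1\{F_1>\delta/L^2\}]\le CM_nE[\bar H_n^2\,1\{CM_n\bar H_n>\delta\sqrt n\}]\to0.\tag{3}$$

Hence $NE[F_11\{F_1>c_n\}]\to0$ for some $c_n=o(L^{-2})$.

(a) Treat odd and even blocks separately. Couple them, multiply $W_j$ by $1\{F_j\le c_n\}$, and recenter. The total error is uniformly $o_P(1)$. The resulting sum $S(h)$ is linear in $h$ and has iid terms. By (1), the sum of their second moments is at most $C\|h\|_\mu^2$.

Fix $\delta\le1$. For $0\le k\le k_1=\lceil\log_2m\rceil$, put $\delta_k=2^{-k}\delta$ and $\Gamma_k=\log(C/\delta_k)$. Let $p_kh$ be a nearest point in a $\delta_k$-net for $\|\cdot\|_\mu$. By (B4)(i), the net can be chosen with log-cardinality at most $C\Gamma_k$. Bernstein's inequality gives, for $k\ge1$,

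$$E\sup_h|S(p_kh-p_{k-1}h)|\le C(\delta_k\sqrt{\Gamma_k}+c_n\Gamma_k).$$

The same bound with $k=0$ holds for $S(p_0h-p_0h')$ over $\|h-h'\|_\mu\le\delta$. With $k=k_1$ it holds for $S(h-p_{k_1}h)$, by (2) and $NEF_1^2\le Cm$. Summing,

$$E\sup_{\|h-h'\|_\mu\le\delta}|S(h-h')|\le C\delta\sqrt{\log(C/\delta)}+Cc_nL^2\log(C/\delta).$$

Let $n\to\infty$ and then $\delta\to0$ to obtain equicontinuity. For boundedness, take $\delta=1$ and note that the coarsest net has bounded size.

(b) A linear combination of coordinates has the form $n^{-1/2}\sum_i\{f_0(Z_i)+\sum_k(\xi_i^{(k)}-1)f_k(Z_i)\}$, with centered $f_k$. Delete every $(J+1)$th block and the incomplete group at the end. By (1), the deleted part has variance $O(1/J+Jm/n)$. Couple the remaining groups of $J$ blocks. By (3), they satisfy Lindeberg's condition for fixed $J$, and hence also when $J\to\infty$ slowly enough.

Terms with different $k$ are uncorrelated. In the variance per observation of a group, the lag-$j$ covariance has weight $(1-|j|/(Jm))_+$ for $k=0$, and weight $(1-|j|/l_n)_+$ otherwise. By (B4)(iii), both weights can be replaced by one. The Lindeberg theorem gives the claim. ∎

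*Proof of Theorem 1.* By (B2) and Hoeffding's decomposition,

$$\hat\Psi(s)=\Psi_n(s)+r_n(\mathbb P_n-P)h_{n,s}+(\mathbb P_n\otimes\mathbb P_n)k_s^\circ+o_P(\epsilon_n).$$

The third term is $O_P(m\Delta_n/n)=o_P(\epsilon_n)$ by Lemma 1. The same argument applies to $\tilde{\mathbb P}_n$, because $\bar\xi=n^{-1}\sum_i\xi_i\to_P1$. Finally, $\sqrt n(\tilde{\mathbb P}_n-P)=\mathbb G_n^\xi/\bar\xi$. Lemma 2 and (B4)(iv) give the remaining assertions. ∎

*Proof of Theorem 2.* All bounds are uniform in $x$. Theorem 1 and (B7)(i) give $\|\Psi_x(\hat\theta)\|=o_P(1)$, so (B6)(i) gives consistency. Put $\mathbb Z_{n,x}=\epsilon_n^{-1}(\hat\Psi_x-\Psi_{n,x})$. Equicontinuity and (B6)(iii) give $\mathbb Z_{n,x}(\hat\theta)=\mathbb Z_{n,x}(\theta^*)+o_P(1)$. By (B6)(ii) and (B7)(ii),

$$V_x(\hat\theta-\theta^*)+\Psi_{n,x}(\theta^*)+\epsilon_n\mathbb Z_{n,x}(\theta^*)=o_P(\epsilon_n+\|\hat\theta-\theta^*\|).$$

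Apply $V_x^{-1}$. By (B7)(iii), we first get $\|\hat\theta-\theta^*\|=O_P(\epsilon_n)$, and then

$$\hat\theta-\theta^*-B_n=-\epsilon_nV_x^{-1}\mathbb Z_{n,x}(\theta^*)+o_P(\epsilon_n).$$

The analogous expansion holds for $\tilde\theta$. Theorem 1 and the continuous mapping theorem finish the proof. ∎

### B.3 Tempered functions

Sums, products, derivatives and compositions of tempered functions are tempered. The chain rule also gives the following criterion.

($*$) For smooth $A>0$, $\log A$ is tempered if $|\log A|$ and all ratios $\partial A/A$ are polynomially bounded, where $\partial$ runs over partial derivatives of every order.

In particular, $\log(e^{\phi_1}+e^{\phi_2})$ is tempered if $\phi_1$ and $\phi_2$ are.

**Lemma 3.** *Let $\phi(u,v)$ be tempered and $R=1+|u|+|v|$.*

*(a) We have $e^{\phi(u,v)}\le CR^C\int e^{\phi(u,v')}dv'$.*

*(b) If $\phi(u,v)\le C(1+|u|)^C-|v|/C$, then $\log\int e^{\phi(u,v)}dv$ is tempered. The integral may be over the whole space or a half-line.*

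*Proof.* (a) On a ball of radius $1/(CR^C)$ around $v$, the function $\phi$ changes by at most one.

(b) Call the integral $A(u)$. Restricting it to a fixed ball gives a lower bound, and the hypothesis gives an upper bound. Together they show $|\log A|\le C(1+|u|)^C$. Each derivative of $A$ is bounded by $C\int R^Ce^\phi dv$. Split this integral at $|v|=C'(1+|u|)^{C'}$. The inner part is at most $A$ times a polynomial. For large $C'$, the outer part is at most $A$. Now apply ($*$). ∎

Let $f$ be the density with logistic margins that belongs to a tempered copula. Then $\log f$ is tempered. Applying Lemma 3(a) to all coordinates but one gives

$$f(u;\eta)\le C(1+|u|)^C\min_j\lambda(u_j)\le Ce^{-|u|/C}.\tag{4}$$

*Proof of Proposition 1.* Rotations change signs of coordinates, and mixtures are covered by ($*$). Margins are covered by (4) and Lemma 3(b). For a pair-copula, the logit of the conditional distribution function is

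$$\log\int_{-\infty}^0f(u_1+t,u_2)\,dt-\log\int_0^\infty f(u_1+t,u_2)\,dt,$$

which is tempered for the same reason. The log-density of a simplified vine is a sum of pair log-densities, evaluated at compositions of such maps. It is therefore tempered. We turn to the families.

*Gaussian.* The log-density is a quadratic polynomial in $z_j=\Phi^{-1}\{\Lambda(u_j)\}$. By Mills' inequality, $z'$ is bounded. Since $z''=(1-2\Lambda)z'+z(z')^2$, induction shows that $z$ is tempered.

*Student.* Write the Student coordinates as $z_j=\sinh t_j$. Up to a smooth function of the parameters, the log-density of $t$ is

$$-\tfrac12(\nu+k)\log(1+z^\top\Sigma^{-1}z/\nu)+\sum_j\log\cosh t_j.$$

It is tempered by ($*$), as is its univariate version. The marginal density is comparable to $e^{-\nu|t_j|}$. So the logit $u_j(t_j)$ of the marginal distribution function is tempered by Lemma 3(b), and its derivative is bounded away from zero. Implicit differentiation shows that its inverse is tempered. The log copula density is the joint log-density minus the marginal ones, composed with these inverses.

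*Clayton.* With parameter $\vartheta$, the log-density is a linear combination of $1$, the $\log\Lambda(u_j)$, and $\log A$, where $A=\sum_j\Lambda(u_j)^{-\vartheta}-k+1$. Criterion ($*$) applies because $A\ge\max_j\Lambda(u_j)^{-\vartheta}\ge1$.

*Gumbel.* With $t_j=-\log\Lambda(u_j)$ and $A=t_1^\vartheta+t_2^\vartheta$, the log-density is

$$t_1+t_2-A^{1/\vartheta}+(\vartheta-1)\log(t_1t_2)+(1/\vartheta-2)\log A+\log(A^{1/\vartheta}+\vartheta-1).$$

Every derivative of $t_j$ is $O\{1-\Lambda(u_j)\}$, and $1-\Lambda(u_j)\le t_j\le1+|u_j|$. So $\log t_j$ and $\log A$ are tempered by ($*$). The function $A^{1/\vartheta}\le t_1+t_2$ is a polynomially bounded exponential of a tempered function, and is thus tempered. The last term is covered by ($*$).

*Frank.* The density is smooth and positive on the closed square. ∎

### B.4 Proof of Theorem 3

Write $\zeta=(u,v)$ for the logit coordinates of $(y,x)$, and $(U,V)$ for those of $(Y,X)$. Put $R=1+|u|+|v|$ and $\lambda_*=\min_j\lambda(\zeta_j)$. Regard $\pi$ as the density of $V$, and let $e^{\phi(u,v;\eta)}$ be the conditional density of $V$ given $U=u$. We suppress $\eta$ when it equals $\eta^*$.

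By Proposition 1, $\phi$ and $\log\pi$ are tempered. Lemma 3(a) and (4) give

$$e^{\phi(u,v;\eta)}\le CR^C,\qquad\pi\le C(1+|v|)^C\min_k\lambda(v_k),\qquad E\pi(V)^{-c}<\infty\quad(c<1).\tag{5}$$

We have $dQ_x/dP_Y=e^\phi/\pi$. The estimated weight is proportional to $e^{\hat\phi}$, where $\hat\phi=\phi(\hat\zeta;\hat\eta)$. Choose the normalization $w_x^*=\pi^{a-1}e^\phi$, so that $P(gw_x^*)=\pi^aQ_xg$.

**Step 0: Exponents.** If $b=\infty$, replace it by a sufficiently large finite value. Put $\bar\rho=(b-1)/(2b)$ and $\bar\kappa=b/(b+1)$. Then

$$\bar\kappa(1-\bar\rho)=\frac1{b+1}+\bar\kappa\bar\rho=\frac12.$$

Since $a>a^*$ and $1/q<\bar\rho$, we can choose, in this order:

- $a_0>1/q$ with $\rho_0:=a_0+(1-a)_+<\bar\rho$ and $\bar\kappa a>1/2+a_0$;
- $\kappa<\bar\kappa$, as close to $\bar\kappa$ as we like, with $\kappa(1-\rho_0)>1/2$ and $\kappa a>1/2+a_0$;
- $\rho$ and $r\le q'$ with $\rho_0<\rho<1/r<\bar\rho$ and $\kappa(1-\rho)<1/2$.

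Below, $\delta>0$ is a sufficiently small constant. Let $m_n$ be the smallest multiple of $l_n$ above $n^{1/(b+1)+\delta}$. Then (B1) holds.

The inequality $1/r<\bar\rho$ gives $\sum_j\beta_j^{1-2/r}<\infty$ and $M_n^{r-1}n^{1-r/2}\to0$. By (1) and Markov's inequality, every fixed envelope in $L_r$ therefore satisfies (B4)(i)–(iii). Also $\|\cdot\|_\mu\le C\|\cdot\|_r$.

Put $\tau=n^{-\kappa}$. Call $x$ *regular* if $\pi(x)\ge\tau$, and call $y$ *regular* if $\min_j\lambda(u_j)\ge\tau$. The response is irregular with probability $O(\tau)$. For regular pairs and large $n$, (5) gives $R\le C\log n$ and $\lambda_*\ge\tau^{1+\delta}$.

**Step 1: Envelopes.** Fix a large $C_0$. We claim that, for $0\le c<1/t\le1$ and small $\delta$,

$$\sup_v\,e^{\delta|v|}R^{C_0}\pi(v)^{-c}e^{\phi(U,v)}\in L_t.\tag{6}$$

Choose $c<c'<1/t$. Lemma 3(a), applied to $\phi-c'\log\pi$, gives

$$\pi(v)^{-c'}e^{\phi(u,v)}\le CR^CE\{\pi(V)^{-c'}\mid U=u\}.$$

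The remaining factor $\pi^{c'-c}$ decays exponentially in $|v|$. So the supremum in (6) is at most $C(1+|U|)^CE\{\pi(V)^{-c'}\mid U\}$. This lies in $L_t$ by (5), Jensen's inequality and Hölder's inequality, since $U$ has all moments.

Taking $c=1-a_0$ and $1/t=1-1/q$ in (6) gives

$$Q_xG\le C_1\pi(x)^{-a_0}.\tag{7}$$

For $\alpha\ge0$, define

$$A_\alpha(y)=G(y)\sup_v\{e^{\delta|v|}R^{C_0}\lambda_*^{-\alpha}w_x^*(y)\}+\sup_v\{e^{\delta|v|}R^{C_0}\lambda_*^{-\alpha}\pi^{-a_0}w_x^*(y)\}.$$

By (5), $\lambda_*^{-\alpha}\le\sum_j\lambda(u_j)^{-\alpha}+CR^C\pi^{-\alpha}$. Moreover, $1/\lambda(U_j)$ has all moments of order below one. So (6) and Hölder's inequality yield

$$A_\alpha\in L_t\quad\text{if }\rho_0+\alpha<1/t\le1.\tag{8}$$

We use finitely many pairs $(\alpha,t)$, so one $\delta$ serves for all of them.

**Step 2: Conditions (B3) and (B4).** Use the indices $s=(x,g,c)$ with $g\in\mathcal G$ and $|c|\le C_1$, and put $g_s=g-c\pi(x)^{-a_0}$. Let $D(t,t')=\{1(t'\le t)-\Lambda(t)\}/\lambda(t)$, and define

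$$w_x(y,z')=w_x^*(y)\Big\{1+\sum_{j=1}^{d+p}\partial_j\phi(\zeta)D(\zeta_j,\zeta_j')+\nabla_\eta\phi(\zeta)^\top\gamma(z')\Big\}.$$

Set $w_{n,x}=w_x$ for regular pairs $(y,x)$, and $w_{n,x}=0$ otherwise. Take $r_n=1$.

The function $|D(t,t')|$ equals $1/\Lambda(t)$ for $t'\le t$, and $1/\{1-\Lambda(t)\}$ otherwise. It is thus bounded by both $1/\lambda(t)$ and $1/\lambda(t')$. For $0\le\alpha\le1$, the class $\{\lambda(t)^\alpha D(t,\cdot):t\in\mathbb R\}$ therefore has envelope $\lambda(\cdot)^{\alpha-1}$. It consists of step functions with one jump, so it is VC-subgraph.

After extracting this factor, the remaining factors of $g_sw_x$, apart from $g$, $c$ and $\gamma$, are smooth in $v$. They and their $v$-gradients are bounded by $Ce^{-\delta|v|}$ times the corresponding supremum in $A_\alpha$. Such a family is Euclidean: for relative accuracy $\varepsilon$, use a grid of mesh $\varepsilon/C$ on $\{|v|\le C\log(C/\varepsilon)\}$, together with the zero function.

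Consequently, the kernel classes, truncated or not, are Euclidean with envelope

$$CA_\alpha(y)A'_\alpha(z'),\qquad A'_\alpha(z')=1+|\gamma(z')|+\sum_j\lambda(\zeta'_j)^{\alpha-1}.$$

For the truncated class and $\alpha'<\alpha$, we may replace $A_\alpha$ by $\tau^{-(1+\delta)(\alpha-\alpha')}A_{\alpha'}$. Take $\alpha$ slightly above $1/2$ and $\alpha'$ slightly below $1/2-\rho_0$. Then $A_{\alpha'}$ and $A'_\alpha$ lie in $L_2$, and the Cauchy–Schwarz inequality gives $\Delta_n=O(\tau^{-\rho})$. Thus

$$m_n\Delta_n=O(n^{1/(b+1)+\delta+\kappa\rho})=o(\sqrt n),$$

which is (B3).

Since $D$ and $\gamma$ are centered, the untruncated version of $h_{n,s}$ is

$$h_s(z')=g_s(y')w_x^*(y')+E\{g_s(Y)w_x(Y,z')\}.$$

Both $\{h_s\}$ and $\{h_{n,s}\}$ are Euclidean with envelope $H=C(A_0+A'_{1-\rho}\,PA_{1-\rho})$. By (8) and $\rho r<1$, we have $H\in L_r$.

Moreover, $\sup_s\|h_{n,s}-h_s\|_r\to0$. For regular $x$, this follows by dominated convergence. For irregular $x$, use $|h_s|\le Ce^{-\delta|v|}H$ and $\inf\{|v|:\pi(v)<\tau\}\to\infty$. So (B4) holds with $d_{\mathcal S}(s,s')=\|h_s-h_{s'}\|_\mu$.

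**Step 3: Condition (B2).** Put $\hat w_x=\pi^{a-1}e^{\hat\phi}$ for regular $x$, and zero otherwise. Lemma 2(a) gives

$$\sup_t\lambda(t)^{1-\rho}|\mathbb P_nD(t,\cdot)|=O_P(n^{-1/2})$$

in each coordinate. The relative error $e_j=(\hat F_j-F_j)/\lambda(\zeta_j)$ equals $\mathbb P_nD(\zeta_j,\cdot)+O\{1/(n\lambda_*)\}$.

Uniformly on $\{\lambda_*\ge\tau^{1+\delta}\}$, we therefore have $e_j=O_P(n^{-1/2})\lambda_*^{\rho-1}=O_P(n^{-\delta})$. The last equality uses $\kappa(1-\rho)<1/2$. Since $\hat\zeta_j-\zeta_j=\log\{1+(1-F_j)e_j\}-\log(1-F_je_j)$,

$$\hat\zeta_j-\zeta_j=\mathbb P_nD(\zeta_j,\cdot)+o_P(n^{-1/2})\lambda_*^{\rho-1}.\tag{9}$$

For regular pairs, the derivatives of $\phi$ are $O(\log^Cn)$, so $\hat\phi-\phi\to_P0$ uniformly. A second-order Taylor expansion, (9) and (C3) give

$$|\hat w_x(y)-\mathbb P_nw_{n,x}(y,\cdot)|\le o_P(n^{-1/2})\,R^{C_0}\lambda_*^{\rho-1}w_x^*(y).$$

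Regular responses thus contribute $o_P(n^{-1/2})\mathbb P_nA_{1-\rho}=o_P(n^{-1/2})$ to (B2).

For irregular responses, use $|\hat\zeta|\le C\log n$. By (5), $e^{\hat\phi}\le C\log^Cn$ with probability tending to one. Their contribution is then at most

$$C(\log^Cn)\,\tau^{-(1-a)_+}\mathbb P_n[(G+\tau^{-a_0})1\{y\text{ irregular}\}]=O_P(\tau^{1-\rho_0}\log^Cn).$$

This is $o_P(n^{-1/2})$, because $\kappa(1-\rho_0)>1/2$.

Apart from (C3), the only probabilistic inputs were Lemma 2(a) and Markov's inequality. So this step, like the next, applies equally to $\tilde{\mathbb P}_n$.

**Step 4: Conclusion.** For regular $x$, the truncation changes the mean by at most $CP(A_01\{y\text{ irregular}\})$. This is $o(n^{-1/2})$, by (8) with $1/t$ slightly above $\rho_0$. Theorem 1 and Lemma 2(a) now give, uniformly over $s$ with regular $x$,

$$\pi^{a-1}\mathbb P_n(g_se^{\hat\phi})=\pi^aQ_xg_s+(\mathbb P_n-P)h_s+o_P(n^{-1/2}).\tag{10}$$

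To control the denominator of $\hat Q_x$, choose $a_1$ with $1-\bar\rho<a_1<1/(2\kappa)$. Apply (10) with $\mathcal G=\{1\}$, $q=\infty$, $c=0$, the exponent $a_1$, and a truncation exponent at least $\kappa$. We obtain

$$\sup_{\pi\ge\tau}|\pi^{-1}\mathbb P_ne^{\hat\phi}-1|=O_P(n^{-1/2+\kappa a_1})=o_P(1).$$

By (7), $\bar g=g-Q_xg$ is one of the functions $g_s$. Its influence function is

$$h_{x,g}(z')=\bar g(y')w_x^*(y')+E\{\bar g(Y)w_x(Y,z')\}.\tag{11}$$

Dividing (10) by $\pi^{-1}\mathbb P_ne^{\hat\phi}$ gives, uniformly over $g$ and regular $x$,

$$\pi^a(\hat Q_xg-Q_xg)=(\mathbb P_n-P)h_{x,g}+o_P(n^{-1/2}).\tag{12}$$

For irregular $x$, the right side is $o_P(n^{-1/2})$ by Step 2 and Lemma 2(a). By (7), the left side is at most

$$\tau^a\max_{i\le n}G(Y_i)+C_1\tau^{a-a_0}=O_P(n^{-\kappa a+a_0})=o_P(n^{-1/2})$$

in absolute value. So (12) holds uniformly on $\mathcal X\times\mathcal G$, as does its bootstrap version. Lemma 2, applied to the fixed class $\{h_{x,g}\}$, completes the proof. ∎

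### B.5 The corollaries and Proposition 2

*Proof of Corollary 1.* Write $\mathbb Z_n(x,g)=\sqrt n\,\pi^a(\hat Q_x-Q_x)g$. The envelopes of Steps 1 and 2 and dominated convergence show that $\sup_x\|h_{x,g}-h_{x,g'}\|_r\to0$ as $P|g-g'|\to0$. By (12) and Lemma 2(a), $\mathbb Z_n$ is asymptotically equicontinuous in $g$ for the $L_1$-distance. On each set $\{\pi\ge\delta\}$, the proof of Theorem 2 therefore gives

$$\sqrt n\,\pi^a(\hat\theta-\theta^*)=-V_x^{-1}\mathbb Z_n(x,g_{\theta^*})+o_P(1).$$

On $\{\pi<\delta\}$, condition (C4)(ii) bounds both sides by $C\sup_{\pi<\delta,\,g}|\mathbb Z_n|+o_P(1)$. Theorem 3 with an exponent $a'\in(a^*,a)$ shows that this supremum is $\delta^{a-a'}O_P(1)$. Letting $\delta\to0$ extends the expansion to $\mathcal X$. The bootstrap is treated in the same way. ∎

*Verification of Example 1.* Take $\Theta=[0,1]^T$ and $g_{\theta,t}(y)=1\{F(y\mid x)\le\theta_t\}-t$. Then $Q_xg_{\theta,t}=\theta_t-t$, so $V_x$ is the identity and (C4)(ii) holds. Also $Q_x|g_{\theta,t}-g_{\theta^*,t}|=|\theta_t-t|$. This gives the continuity in (C4)(i), since $e^\phi/\pi$ is positive and continuous, and $v$ is bounded on $\{\pi\ge\delta\}$.

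The value $\hat\theta_t=F(\hat q_t\mid x)$ solves the empirical equation up to the largest atom of $\hat Q_x$. That atom, multiplied by $\sqrt n\,\pi^a$, is the difference of $\mathbb Z_n$ between a closed half-line and the corresponding open one. It is uniformly $o_P(1)$ by equicontinuity. ∎

*Proof of Corollary 2.* By Step 3, $\hat\pi/\pi\to_P1$ uniformly where $\min_k\lambda(v_k)\ge\tau^{1+\delta}$. Elsewhere, monotonicity of the estimated margins gives $\min_k\lambda(\hat v_k)\le2\tau^{1+\delta}$ with probability tending to one. There, (4) gives $\pi,\hat\pi\le\tau$ for large $n$.

Since $G$ is bounded and $\sqrt n\,\tau^a\to0$, we may replace $\pi$ by $\hat\pi$ in Theorem 3. The norm of a nonzero tight centered Gaussian process has a continuous distribution function (Tsirelson, 1975). The claim follows from Bücher and Kojadinovic (2019, Lemma 4.2). ∎

*Proof of Proposition 2.* Choose the exponents of Step 0 for $a=1$ and $q=q'=\infty$. Expansion (9) does not use (C3). Observations with $\lambda_*<\tau$ contribute $O_P(\tau\log^Cn)=o_P(n^{-1/2})$ to the estimating equation and to its derivative in $\eta$.

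Apply (9) to the other observations. It shows that $\mathbb P_n\nabla_\eta\psi(\hat\zeta;\eta)\to_PP\nabla_\eta\psi$, uniformly on shrinking neighborhoods of $\eta^*$. It also shows that $\mathbb P_n\psi(\hat\zeta;\eta^*)$ equals, up to $o_P(n^{-1/2})$, the V-statistic with kernel

$$1\{\lambda_*\ge\tau\}\Big\{\psi(\zeta)+\sum_j\partial_j\psi(\zeta)D(\zeta_j,\zeta'_j)\Big\}.$$

This kernel has mean $o(n^{-1/2})$. The bounds of Step 2 apply to it with $A_\alpha=CR^C\lambda_*^{-\alpha}$, and with $\gamma$ omitted from $A'_\alpha$. Lemmas 1 and 2 reduce the statistic to $\mathbb P_n\gamma_0+o_P(n^{-1/2})$, where

$$\gamma_0(\zeta')=\psi(\zeta')+\sum_jE\{\partial_j\psi(\zeta)D(\zeta_j,\zeta_j')\}\in L_r.$$

The mean value theorem gives (C3) with $\gamma=-(P\nabla_\eta\psi)^{-1}\gamma_0$ and $q'=r$. The bootstrap argument is identical. ∎

### B.6 Proof of Theorem 4

Let $c_0(y,x)=2xy/(x+y-xy)^3$ be the Clayton density with parameter one. Put $c(y,x)=\{c_0(y,x)+c_0(y,1-x)\}/2$, which is tempered by Proposition 1.

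Let $(X_i)$ be the Markov chain on $(0,1)$ that stays at $x$ with probability $1-x^{1/b}$, and is otherwise redrawn from the density $(1+1/b)x^{1/b}$. Start it from its invariant law, which is uniform. For $b=\infty$ it is iid. For finite $b$, the chain $X_i^{1/b}$ stays at $t$ with probability $1-t$, and is otherwise redrawn from the density $(b+1)t^b$. This chain has $\beta_k=O(k^{-b})$ by Doukhan et al. (1994, Lemma 2).

Given the chain, draw the $Y_i$ independently from $c(\cdot,X_i)$. This does not increase the mixing coefficients.

Put $\tau=n^{-1/(1+1/b)}/256$ and $\Omega_n=\{\min_{i\le n}X_i>\tau\}$. A visit to $(0,\tau]$ requires starting there or being redrawn there. Hence $\Pr(\Omega_n^c)\le\tau+n\tau^{1+1/b}\le1/128$.

(i) Choose $\alpha\in[0,1/q)$ with $a<(1/2+\alpha)(1+1/b)$, taking $\alpha=0$ if $q=\infty$. Let $\mathcal G$ consist of the functions $g_t(y)=y^{-\alpha}1(y\le t)$.

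Let $S$ count the indices $i\le n$ with $X_i>1-1/n$ and $Y_i\le1/n$. The second mixture component gives $ES\ge n/\{2(2n-1)\}\ge1/4$. Given the past of the chain, the event $X_i>1-1/n$ has probability at most $3/n$, so $ES^2\le4$. Therefore $\Pr(S\ge1)\ge1/64$, and $\Omega_n\cap\{S\ge1\}$ has probability at least $1/128$.

On this event, $\hat F_X(\tau)=1/(n+1)$. Under $\hat Q_\tau$, the response of rank $i$ has weight proportional to $c\{i/(n+1),1/(n+1)\}$. This quantity is at most $(n+1)/i^2+4$, and it is at least $(n+1)/8$ for $i=1$. So $\hat Q_\tau$ puts mass at least $1/C$ on $\min_iY_i\le1/n$.

Thus $t\mapsto\hat Q_\tau g_t$ has a jump of at least $n^\alpha/C$, whereas $t\mapsto Q_\tau g_t$ is continuous. Since $\pi(\tau)=\tau(1-\tau)$, the supremum in (i) is at least $n^{1/2+\alpha}\tau^a/C$, which tends to infinity.

(ii) Let $F_0$ be the identity on $[0,1]$. Let $F_1$ be a continuous, strictly increasing distribution function on $[0,1]$ that agrees with $F_0$ on $[\tau,1]$ and has $F_1(\tau/2)=\tau/4$. The two samples $\{Y_i,F_j^{-1}(X_i)\}_{i\le n}$, $j=0,1$, coincide on $\Omega_n$.

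The conditional distribution function of $c_0$ is $y^2/(x+y-xy)^2$. Hence $F(\tau\mid\tau/2)$ tends to $2/9$ under $F_0$, and to $8/25$ under $F_1$. For large $n$, under at least one of the two margins, any estimator errs by $0.04$ or more with probability at least $\Pr(\Omega_n)/2\ge1/3$. In both cases $\pi(\tau/2)\ge\tau/8$, which proves the claim. ∎
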